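\documentclass{elsart}
\usepackage{amssymb}
\usepackage{amsfonts}
\usepackage{amsmath}
\begin{document}

\begin{frontmatter}

\title{Insurance, Reinsurance and Dividend Payment at an Arbitrary Discount Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study Goreac's model of reinsurance and dividend payment, in which the number of contracts is proportional to the reserve. For large discount rates, its value function is known to be the unique viscosity solution of linear growth of a Hamilton-Jacobi-Bellman variational inequality. We treat every positive discount rate. For a continuous claim function with finite mean and a positive net premium, we determine all the viscosity solutions, with no growth restriction, and give a necessary and sufficient condition for comparison. When the claim per contract is non decreasing in the number of contracts, as in the original model, the criteria are explicit. An integral test decides whether the value function is finite. The value function is the unique solution of linear growth if and only if the discount rate exceeds the best mean growth rate of a large company. In that case a band strategy is optimal, and we find the exact growth at which uniqueness is lost.
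\end{abstract}

\end{frontmatter}

\section{Preliminaries}

An insurance company which keeps its earnings can write more business, while a company which distributes them rewards its shareholders sooner. Reinsurance adds a second choice, between a higher income and smaller losses. The right balance depends on how the discount rate compares with the rate at which the reserve can grow. If the volume of business is proportional to the reserve, this growth is exponential, and even the finiteness of the expected discounted dividends is in question.

Jeanblanc, Shiryaev (1995) solved the dividend problem for a Brownian reserve, and Asmussen et al. (2000) included excess-of-loss reinsurance in a diffusion model. Compound Poisson claims with reinsurance were treated through viscosity solutions by Mnif, Sulem (2005) and Azcue, Muler (2005). The latter authors characterize the value function as the smallest viscosity solution and show that a band strategy is optimal.

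Albrecher, Thonhauser (2008) let the reserve earn interest at a rate below the discount rate $r$. Marciniak, Palmowski (2016) consider, more generally,
\[
dX_t=p(X_t)dt-dS_t-dL_t,
\]
where $S$ is a compound Poisson process and $L$ stands for the cumulative dividends. They require the discounted premiums along the claim-free path to be finite. For $p(x)=cx$, this means $r>c$. Barrier strategies for jump diffusions are studied by Alvarez, Rakkolainen (2009), and Saarinen (2026) gives necessary and sufficient conditions for their optimality for continuous diffusions. For singularly controlled diffusions in a bounded domain, Atar et al. (2007) obtain a necessary and sufficient condition for uniqueness of the viscosity solution. Growth at infinity plays no part in that setting.

In Goreac (2008), a solvency rule leads a company with reserve $X_t$ to hold $aX_t$ contracts. Up to ruin, the reserve satisfies
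\begin{equation}
dX_t=aX_tp(u_t)dt-\int_B f(aX_{t-},y\wedge u_t)\mu(dtdy)-dL_t. \label{model}
\end{equation}
Here $u$ is the retention level, $p(u)$ is the net premium per contract, and $f$ gives the size of a claim. Claims arrive at rate $\beta$, with marks distributed as a random variable $Y$. The maximal expected discounted dividends $V$ are associated with
\begin{equation}
\max\{H(x,V,V'(x)),\,1-V'(x)\}=0\ \text{ for }x>0,\qquad V(0)=0, \label{HJB}
\end{equation}
where $H$ is recalled in (\ref{H}) below. The main result of that paper states that $V$ is the unique continuous viscosity solution of (\ref{HJB}) of at most linear growth. It assumes that $f$ is convex and Lipschitz in its first variable and that
\begin{equation}
r>2\bar c,\qquad\text{where }\bar c=\sup_u ap(u). \label{A2}
\end{equation}
As we shall see, $V(x)=x$ as soon as $r\geq\bar c$. The cases in which the company has a reason to operate are therefore outside (\ref{A2}).

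In this paper $r>0$ is arbitrary. We first assume only that $f$ is continuous, monotone in the risk and null at zero risk, that the mean claim is finite and positive, and that the net premium is positive. We construct an increasing solution $W$ of $H(x,W,W'(x))=0$ and put $\lambda_*=\limsup_{x\to\infty}1/W'(x)$. We prove that the viscosity solutions of (\ref{HJB}) form exactly a family $(V_\lambda)_{\lambda_*\leq\lambda<\infty}$, with $V_\lambda/W\to\lambda$ at infinity. The value function is $V_{\lambda_*}$ if $\lambda_*<\infty$, and it is infinite otherwise. A subsolution $U$ lies below a supersolution $v$ if and only if $\liminf U/W\leq\lim v/W$ at infinity (Theorems \ref{value} and \ref{comparison}).

Next, we suppose in addition that $f(n,y)/n$ is non decreasing in $n$, which follows from the convexity assumption of Goreac (2008). The best mean growth rate at the reserve $x$,
\begin{equation}
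m(x)=\sup_u\Big\{ap(u)-\beta E\Big[\frac{f(ax,Y\wedge u)}{x}\wedge1\Big]\Big\}, \label{m}
\end{equation}
is then non increasing, with limits $m_0$ at $0$ and $m_\infty$ at infinity. Theorem \ref{explicit} gives the following conclusions.

\begin{itemize}
\item $V$ is finite if and only if $\int_1^\infty(m(x)-r)^+\,dx/x<\infty$.
\item $V$ is the unique viscosity solution of at most linear growth if and only if $r>m_\infty$. Uniqueness then holds in the larger class $o(Z)$ and fails in the class $O(Z)$, for an explicit superlinear function $Z$.
\item If $r=m_\infty$ and $V$ is finite, there is exactly one solution for each asymptotic slope in $[1,\infty)$.
\item $V(x)\equiv x$ if and only if $r\geq m_0$. In every other case in which $V$ is finite, $V(x)=x^{\theta_0+o(1)}$ at $0$, with an explicit $\theta_0<1$.
\end{itemize}

Several tools are borrowed. The function $W$ plays the part of the scale function in Avram et al. (2007) and Marciniak, Palmowski (2016). A nonlinear version of that function appears, for an investment problem, in Azcue, Muler (2010). Our band strategies are modelled on those of Azcue, Muler (2005). Perron's method and the doubling of variables are taken from Crandall et al. (1992). The contributions of this paper are the classification of the solutions, the exact comparison criterion and the estimate of $W$ from which the explicit tests follow.

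Section 2 shows why (\ref{A2}) is too strong and why it cannot simply be removed. Section 3 presents the model and constructs $W$. In Section 4 we build the solutions $V_\lambda$ and identify the value function. Section 5 contains the comparison theorem and its explicit form. Two examples close the paper.

\section{The limits of a large discount rate. A counter example}

Suppose that $r\geq\bar c$. Claims only lower the reserve, and dividends cannot make it negative. Integration by parts in (\ref{model}), with the reserve set to $0$ at ruin, gives
\[
\int_{[0,t]}e^{-rs}dL_s\leq x-e^{-rt}X_t+\int_0^te^{-rs}(ap(u_s)-r)X_s\,ds\leq x .
\]
Paying out the whole reserve at time $0$ attains this bound. Thus, under (\ref{A2}), $V(x)=x$ and the company should be closed at once.

Some condition on $r$ is nevertheless needed. Take $f(n,y)=ny$, $Y\equiv1$ and $a<1$. With safety loadings $0<k_1<k_2$ for the insurer and the reinsurer, the net premium is $p(u)=(1+k_1)\beta-(1+k_2)\beta(1-u)$ for $u\leq1$. For $v(x)=\kappa x$, with $\kappa\geq1$, we find
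\[
H(x,v,\kappa)=\kappa x\sup_{u\leq1}\{a\beta(k_1-k_2(1-u))-r\}=\kappa x(a\beta k_1-r).
\]
If $r=a\beta k_1$, all these functions solve (\ref{HJB}). If $r<a\beta k_1$, buying no reinsurance and closing the company at time $t$ yields $xe^{(a\beta k_1-r)t}$, so that $V$ is infinite. For a nonlinear $f$, the growth rate depends on the reserve, and there is room between immediate closure and infinite value.

\section{The insurance problem and its scale function}

Let $\mu$ be a Poisson random measure on $\mathbb R_+\times B$, $B\subset(0,\infty)$, with compensator $\beta\,dt\,G(dy)$. Here $\beta>0$ and $G$ is the law of $Y$. We use the completed natural filtration of $\mu$. Given $k_1,k_2\geq0$ and a solvency constant $\zeta_0>0$, we put
\begin{gather*}
\nu=E[f(1,Y)],\qquad a=\frac1{\zeta_0\nu},\\
p(u)=(1+k_1)\beta\nu-(1+k_2)\beta E[f(1,(Y-u)^+)].
\end{gather*}
Retention levels belong to the compact set $\mathbb U=[\underline u,\infty]$, where $\underline u\geq0$ is fixed and $u=\infty$ means no reinsurance. The first of the following assumptions is always in force. The second is used only where it is mentioned.

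\begin{assum}
\textbf{(B1)} The function $f:\mathbb R_+^2\to\mathbb R_+$ is continuous, $f(n,\cdot)$ is non decreasing and $f(n,0)=0$. Moreover, $0<\nu<\infty$ and $p(\underline u)>0$.
\end{assum}

\begin{assum}
\textbf{(B2)} For every $y$, the function $n\mapsto f(n,y)/n$ is non decreasing on $(0,\infty)$.
\end{assum}

\begin{rem}
Both assumptions hold in the setting of Goreac (2008). In particular, (B2) follows from convexity and $f(0,y)=0$. The uniform continuity of $f$ required there has to be read locally, since otherwise the convex function $f(\cdot,y)$ would be bounded. We need no Lipschitz condition on $f$, and a single claim may ruin the company.
\end{rem}

We write
\[
c(u)=ap(u),\qquad g(x,u,y)=(x-f(ax,y\wedge u))^+,\qquad R(x,u,y)=\frac{g(x,u,y)}x .
\]
The function $c$ is continuous on $\mathbb U$, with values between $\underline c=c(\underline u)>0$ and $\bar c=c(\infty)=(1+k_1)\beta/\zeta_0$. The function $g$ is continuous in $(x,u)$, and $0\leq R\leq1$ for $x>0$. Under (B2), $R$ is non increasing in $x$.

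A strategy consists of a predictable $\mathbb U$-valued process $u$ and an adapted, c\`adl\`ag, non decreasing process $L$ with $L_{0-}=0$. It is admissible for $x\geq0$, and we write $(u,L)\in\mathcal A(x)$, if
\[
X_t=x+\int_0^tc(u_s)X_sds-\int_{(0,t]\times B}\big(X_{s-}-g(X_{s-},u_s,y)\big)\mu(dsdy)-L_t
\]
has a non negative solution. Thus a dividend paid at the time of a claim cannot exceed what the claim has left. The solution is unique, because the equation is linear between claims. It has no upward jumps and satisfies $X_t\leq xe^{\bar ct}$. Both $X$ and $L$ are constant after the ruin time $\tau=\inf\{t:X_t=0\}$. The value function is
\[
V(x)=\sup_{(u,L)\in\mathcal A(x)}E\Big[\int_{[0,\infty)}e^{-rs}dL_s\Big].
\]

The Hamiltonian in (\ref{HJB}) is
\begin{equation}
H(x,v,q)=\sup_{u\in\mathbb U}\big\{c(u)xq-(r+\beta)v(x)+\beta E[v(g(x,u,Y))]\big\}. \label{H}
\end{equation}
Since $\underline c\leq c\leq\bar c$, for $x>0$ it has the same sign as $q-\Gamma v(x)$, where
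\[
\Gamma v(x)=\inf_{u\in\mathbb U}\frac{(r+\beta)v(x)-\beta E[v(g(x,u,Y))]}{c(u)x}.
\]
On locally bounded Borel functions, $\Gamma$ is positively homogeneous and superadditive. Put $\underline\theta=r/\bar c$ and $\bar\theta=(r+\beta)/\bar c$. If $v$ is non negative and non decreasing, then
\begin{equation}
\underline\theta\,v(x)\leq x\Gamma v(x)\leq\bar\theta\,v(x). \label{G1}
\end{equation}
If $w\leq v$ on $[0,x]$, then
\begin{equation}
\Gamma v(x)\leq\Gamma w(x)+\frac{r+\beta}{\underline c\,x}\,(v(x)-w(x)). \label{G2}
\end{equation}
If $v$ is continuous on $\mathbb R_+$, then $\Gamma v$ is continuous on $(0,\infty)$ and the infimum is attained. The smallest minimizer $u_v(x)$ is lower semi-continuous in $x$, hence Borel. We set $u_v(0)=\underline u$.

We begin with a verification inequality.

\begin{prop}\label{verif}
Let $j\in\{0,1\}$. Let $v$ be continuous on $\mathbb R_+$ and locally Lipschitz on $(0,\infty)$, with $v(0)=0$ and $j\leq v'\leq\Gamma v$ a.e. Then, for all $(u,L)\in\mathcal A(x)$ and all bounded stopping times $\sigma$,
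\begin{equation}
E\Big[e^{-r\sigma}v(X_\sigma)+j\int_{[0,\sigma]}e^{-rs}dL_s\Big]\leq v(x). \label{ver}
\end{equation}
\end{prop}

\begin{pf}
By (\ref{G1}), $\gamma(z)=z\Gamma v(z)$ extends continuously to $0$, with $\gamma(0)=0$. Choose continuous functions $q_n$ on $(0,\infty)$ such that $\int_0^\infty|q_n-v'|\leq1/n$. Truncation between $j$ and $\Gamma v$ does not increase this integral, so we may assume $j\leq q_n\leq\Gamma v$. The functions $v_n(z)=\int_0^zq_n$ converge uniformly to $v$.

A dividend of size $\Delta$ lowers $v_n$ by at least $j\Delta$. The change of variables formula for paths of finite variation therefore gives, for $t<\tau$,
\begin{align}
&e^{-rt}v_n(X_t)+j\int_{[0,t]}e^{-rs}dL_s\nonumber\\
&\quad\leq v_n(x)+\int_0^te^{-rs}\big(c(u_s)\gamma(X_s)-rv_n(X_s)\big)ds\nonumber\\
&\qquad+\int_{(0,t]\times B}e^{-rs}\big(v_n(g(X_{s-},u_s,y))-v_n(X_{s-})\big)\mu(dsdy). \label{path}
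\end{align}
As $v_n$ is continuous at $0$, we may let $t\uparrow\tau$ and add the jump at $\tau$. Neither side changes afterwards, so (\ref{path}) holds for all $t$. Let $n\to\infty$, put $t=\sigma$ and take expectations. The integrands are bounded, so $\mu$ can be replaced by its compensator. The resulting $ds$-integrand is at most $e^{-rs}H(X_s,v,\Gamma v(X_s))=0$ before $\tau$, and it vanishes after $\tau$.
\end{pf}

The equation $W'=\Gamma W$ is singular at $0$, and $f$ is only continuous. We solve it by taking $xW'(x)/W(x)$ as the unknown. This leads to a monotone concave operator, which can be iterated in the manner of Krasnosel'skii (1964).

\begin{prop}\label{scale}
There is a continuous function $\eta:(0,\infty)\to[\underline\theta,\bar\theta]$ such that
\[
W(x)=\exp\Big(\int_1^x\eta(s)\frac{ds}s\Big),\qquad W(0)=0,
\]
is continuous on $\mathbb R_+$ and satisfies $W'=\Gamma W$ on $(0,\infty)$.
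\end{prop}

\begin{pf}
For a continuous $\xi:(0,\infty)\to[\underline\theta,\bar\theta]$, define
\[
T\xi(x)=\min_{u\in\mathbb U}\frac1{c(u)}\Big\{r+\beta E\Big[1-\exp\Big(-\int_{R(x,u,Y)}^1\xi(xs)\frac{ds}s\Big)\Big]\Big\}.
\]
The function $w(x)=\exp\int_1^x\xi(s)ds/s$ extends continuously by $w(0)=0$, and $T\xi(x)=x\Gamma w(x)/w(x)$. Hence $T\xi$ is continuous and, by (\ref{G1}), takes its values in $[\underline\theta,\bar\theta]$. It suffices to find a fixed point of $T$.

Put $\delta=\beta/(r+\beta)$. For $K\geq1$, $z\in[0,\infty]$ and $A\in[0,1]$, we have
\[
1-e^{-Kz}\leq K(1-e^{-z}),\qquad r+K\beta A\leq(1+\delta(K-1))(r+\beta A).
\]
Consequently,
\begin{equation}
\xi_1\leq K\xi_2\quad\Longrightarrow\quad T\xi_1\leq(1+\delta(K-1))\,T\xi_2. \label{contr}
\end{equation}
In particular, $T$ is monotone. Let $\eta_0\equiv\underline\theta$ and $\eta_{n+1}=T\eta_n$. Since $\eta_0\leq\eta_1\leq(1+\beta/r)\eta_0$, induction gives
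\[
\eta_n\leq\eta_{n+1}\leq(1+\delta^n\beta/r)\eta_n .
\]
Thus $\eta_n$ converges uniformly to some $\eta$, and $\eta_n\leq\eta\leq K_n\eta_n$ with $K_n\to1$. By (\ref{contr}), $\eta_{n+1}\leq T\eta\leq K_n\eta_{n+1}$. Therefore $T\eta=\eta$.
\end{pf}

To describe the size of $W$, we freeze the proportional losses at the level $x$ and look for a power solution. For $z>0$, let
\[
\Psi(x,z)=\max_{u\in\mathbb U}\big\{c(u)z-\beta+\beta E[R(x,u,Y)^z]\big\}.
\]
Notice that $\Psi(x,1)$ is the rate $m(x)$ of (\ref{m}). The function $\Psi(x,\cdot)$ is convex and $\bar cz-\beta\leq\Psi(x,z)\leq\bar cz$. It follows that $\Psi(x,z)/z$ is non decreasing in $z$, and that the Lundberg-type equation
\[
\Psi(x,\theta(x))=r
\]
has a unique positive root $\theta(x)$, which belongs to $[\underline\theta,\bar\theta]$. Moreover, $\Psi(x,z)-\bar cz$ is non increasing in $z$. These two monotonicity properties give
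\begin{equation}
\frac r{\bar\theta}\leq\frac{\Psi(x,z)-r}{z-\theta(x)}\leq\bar c\qquad\text{for }z\neq\theta(x). \label{slope}
\end{equation}
Under (B2), $\Psi$ is non increasing in $x$, so $\theta$ is non decreasing. We then denote its limits at $0$ and at infinity by $\theta_0$ and $\theta_\infty$, and we put
\begin{equation}
Z(x)=\exp\Big(\int_1^x\theta(s)\frac{ds}s\Big). \label{Z}
\end{equation}
This is an approximation of Liouville-Green type. The next result shows that it is exact up to a constant at both ends, however slowly $\theta$ converges.

\begin{prop}\label{WZ}
Under (B2), $\eta$ is non decreasing, $\eta\leq\theta$ and
\[
\int_0^\infty(\theta(x)-\eta(x))\frac{dx}x\leq\frac{\beta^2(r+\beta)}{r^3}.
\]
Consequently, $W/Z$ has finite positive limits at $0$ and at infinity, $\eta(0+)=\theta_0$ and $\eta(\infty)=\theta_\infty$.
\end{prop}

\begin{pf}
Since $R$ is non increasing in $x$, the operator $T$ preserves non decreasing functions. Hence every $\eta_n$ is non decreasing, and so is $\eta$.

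For $0<\rho\leq1$, put $A=\int_\rho^1\eta(xs)ds/s$ and $A'=\eta(x)\log(1/\rho)$. Then $A'\geq A$, $W(\rho x)/W(x)=e^{-A}\leq\rho^{\underline\theta}$ and $e^{-A}-e^{-A'}\leq e^{-A}(A'-A)$. Therefore
\[
0\leq\frac{W(\rho x)}{W(x)}-\rho^{\eta(x)}\leq\rho^{\underline\theta}\int_\rho^1(\eta(x)-\eta(xs))\frac{ds}s\leq d(x),
\]
where
\[
d(x)=\int_0^1s^{\underline\theta-1}(\eta(x)-\eta(xs))\,ds .
\]
The bounds $0$ and $d(x)$ do not depend on $\rho$, and they hold for $\rho=0$ as well. The equation $W'=\Gamma W$ reads
\[
r=\max_{u\in\mathbb U}\Big\{c(u)\eta(x)-\beta+\beta E\Big[\frac{W(xR(x,u,Y))}{W(x)}\Big]\Big\}.
\]
Thus $0\leq r-\Psi(x,\eta(x))\leq\beta d(x)$, and (\ref{slope}) yields
\[
0\leq\theta(x)-\eta(x)\leq\frac{\beta\bar\theta}r\,d(x).
\]
Frullani's formula for the bounded monotone function $\eta$ gives
\[
\int_0^\infty(\eta(x)-\eta(xs))\frac{dx}x=(\eta(\infty)-\eta(0+))\log\frac1s .
\]
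By Tonelli's theorem, $\int_0^\infty d(x)dx/x\leq(\bar\theta-\underline\theta)/\underline\theta^2$, and the announced estimate follows. Finally, $\log(Z/W)(x)=\int_1^x(\theta-\eta)ds/s$, and the monotone functions $\eta$ and $\theta$ must have the same limits for the integral to converge.
\end{pf}

\section{Hamilton Jacobi Bellman Variational Inequality}

All sub- and supersolutions below are real-valued on $\mathbb R_+$. No growth condition is imposed on them.

\begin{defn}
(i) A lower semi-continuous function $v$ is a viscosity supersolution of (\ref{HJB}) if $v(0)\geq0$ and
\[
\max\{H(x,v,\varphi'(x)),1-\varphi'(x)\}\leq0
\]
whenever $\varphi$ is $C^1$ near $x>0$ and $v-\varphi$ has a local minimum at $x$.

(ii) An upper semi-continuous function $v$ is a viscosity subsolution if $v(0)\leq0$ and the opposite inequality holds at local maxima.

(iii) A viscosity solution is a function with both properties.
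\end{defn}

The inequality in (i) means $1\leq\varphi'(x)\leq\Gamma v(x)$. The one in (ii) excludes $1<\varphi'(x)<\Gamma v(x)$. For continuous functions, one may equivalently use global extrema with $\varphi(x)=v(x)$ and put $\varphi$ in the integral term, as in Goreac (2008), Definition 8 and Lemma 10. Indeed, a test function can be modified away from $x$ so as to be uniformly close to $v$ on $[0,x]$.

We denote by $\mathcal S$ the set of continuous supersolutions which vanish at $0$, and we recall that
\[
\lambda_*=\limsup_{x\to\infty}\frac1{W'(x)}\in[0,\infty].
\]

\begin{lem}\label{super}
(i) Let $v$ be a supersolution. Then $v(x)-x$ is non negative and non decreasing, $v/W$ is non increasing on $(0,\infty)$, and $v/W\geq1/W'$. In particular,
\[
\Lambda(v)=\lim_{x\to\infty}\frac{v(x)}{W(x)}
\]
exists, and $\lambda_*\leq\Lambda(v)<\infty$.

(ii) A continuous function $v$ with $v(0)=0$ belongs to $\mathcal S$ if and only if it is locally Lipschitz on $(0,\infty)$ and $1\leq v'\leq\Gamma v$ a.e.
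\end{lem}

\begin{pf}
We use the following standard fact. A lower semi-continuous function $w$ on an open interval is non decreasing if $\varphi'\geq0$ at every local minimum of $w-\varphi$, for all $\varphi\in C^1$. To see this, suppose that $s<t<t'$ and $w(s)>w(t)$. For small $\varepsilon>0$ and large $K$, the function $w(z)+\varepsilon z+K((z-t)^+)^2$ attains its minimum over $[s,t']$ at an interior point, which is a contradiction.

(i) This fact shows that $v(x)-x$ is non decreasing on $(0,\infty)$. Lower semi-continuity gives $v(0+)\geq v(0)\geq0$.

Fix $b>0$ and let $\lambda=v(b)/W(b)$. Suppose that $M=\max_{[0,b]}(\lambda W-v)>0$. The maximum is attained at some $x\in(0,b)$, where $\lambda W$ is a test function. By (\ref{G2}),
\[
\lambda W'(x)\leq\Gamma v(x)\leq\Gamma(\lambda W-M)(x)\leq\lambda W'(x)-\frac{rM}{\bar cx},
\]
which is impossible. Hence $v/W$ is non increasing. For $0<x<x'$, we obtain
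\begin{equation}
x'-x\leq v(x')-v(x)\leq\frac{v(x)}{W(x)}\big(W(x')-W(x)\big). \label{lip}
\end{equation}
Letting $x'\downarrow x$ gives $v/W\geq1/W'$.

(ii) If $v\in\mathcal S$, then (\ref{lip}) gives the Lipschitz property and $v'\geq1$. Let $F$ be a primitive of $\Gamma v$. The fact above, applied to $z\mapsto(v-F)(-z)$, gives $v'\leq\Gamma v$ a.e.

Conversely, suppose that $1\leq v'\leq\Gamma v$ a.e. Since $\Gamma v$ is continuous, all limit points of the difference quotients of $v$ at $x$ lie in $[1,\Gamma v(x)]$. At a local minimum of $v-\varphi$, the left quotients give $\varphi'(x)\geq1$ and the right quotients give $\varphi'(x)\leq\Gamma v(x)$.
\end{pf}

Every value of $\Lambda$ allowed by this Lemma is attained by a solution.

\begin{prop}\label{perron}
For $\lambda_*\leq\lambda<\infty$, the function
\[
V_\lambda(x)=\inf\{v(x):v\in\mathcal S,\ \Lambda(v)\geq\lambda\}
\]
is a viscosity solution of (\ref{HJB}), and $\Lambda(V_\lambda)=\lambda$.
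\end{prop}

\begin{pf}
Let $\lambda'>\lambda$ and choose $x_1>0$ such that $\lambda'W'\geq1$ on $[x_1,\infty)$. Put $\alpha=1\wedge\underline\theta$ and $h(x)=\alpha^{-1}x_1^{1-\alpha}(x\wedge x_1)^\alpha$. Then $h'\geq1$ on $(0,x_1)$. By (\ref{G1}), $0\leq h'(x)\leq\underline\theta h(x)/x\leq\Gamma h(x)$ for $x\neq x_1$. Superadditivity and Lemma \ref{super} show that $\lambda'W+h\in\mathcal S$ and
\[
\lambda W\leq V_\lambda\leq\lambda'W+h .
\]
Thus $V_\lambda(0+)=V_\lambda(0)=0$. Since $h$ is bounded, $W\to\infty$ and $\lambda'>\lambda$ is arbitrary, $V_\lambda/W\to\lambda$. The two monotonicity properties in Lemma \ref{super}(i) pass to the infimum. Hence $V_\lambda$ satisfies (\ref{lip}) and is continuous.

We check the supersolution property. Let $V_\lambda-\varphi$ have a local minimum at $x>0$, which we may assume to be strict. Take $v_n$ in the defining family with $v_n(x)\to V_\lambda(x)$. Let $x_n$ minimize $v_n-\varphi$ over a small closed interval centered at $x$. From
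\[
(V_\lambda-\varphi)(x_n)\leq(v_n-\varphi)(x_n)\leq(v_n-\varphi)(x),
\]
we get $x_n\to x$ and $(v_n-V_\lambda)(x_n)\to0$. For large $n$, $1\leq\varphi'(x_n)\leq\Gamma v_n(x_n)$. By (\ref{G2}) and the continuity of $\Gamma V_\lambda$, we obtain $1\leq\varphi'(x)\leq\Gamma V_\lambda(x)$.

Suppose now that the subsolution property fails at $x>0$. Then there is a test function such that $\varphi\geq V_\lambda$ near $x$, $\varphi(x)=V_\lambda(x)$ and $1<\varphi'(x)<\Gamma V_\lambda(x)$. For small $\varepsilon>0$, put
\[
\psi(z)=\varphi(z)+(z-x)^2-\varepsilon^2/2 .
\]
Let $w=V_\lambda\wedge\psi$ on $[x-\varepsilon,x+\varepsilon]$ and $w=V_\lambda$ elsewhere. Since $\psi>V_\lambda$ near $x\pm\varepsilon$, the function $w$ is locally Lipschitz on $(0,\infty)$. Also, $0\leq V_\lambda-w\leq\varepsilon^2/2$. Almost everywhere on $\{w=V_\lambda\}$, we have $w'=V_\lambda'$ and, by (\ref{G2}), $\Gamma w\geq\Gamma V_\lambda$. On $\{w<V_\lambda\}$, we have $w'=\psi'$ and, if $\varepsilon$ is small enough,
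\[
1<\psi'(z)<\Gamma V_\lambda(z)-\frac{(r+\beta)\varepsilon^2}{2\underline c\,z}\leq\Gamma w(z).
\]
Thus $w\in\mathcal S$, $\Lambda(w)=\lambda$ and $w(x)<V_\lambda(x)$. This contradicts the definition of $V_\lambda$.
\end{pf}

To connect these solutions with the control problem, we attach a strategy to each of them. This avoids any appeal to a dynamic programming principle. By Lemma \ref{super}, a solution $v$ satisfies $\Gamma v\geq1$ on $(0,\infty)$.

\begin{lem}\label{bands}
Let $v$ be a viscosity solution and let $(b_-,b_+)$ be a connected component of the open set $\{x>0:\Gamma v(x)>1\}$. There is $b_0\in[b_-,b_+]$ such that $v'=1$ on $(b_-,b_0)$ and $v'=\Gamma v$ on $(b_0,b_+)$.
\end{lem}

\begin{pf}
Let $F$ be a primitive of $\Gamma v-1$ on $(b_-,b_+)$. It is a $C^1$ diffeomorphism onto its image, so we can write $v(x)=x+D(F(x))$. The function $D$ is Lipschitz, with $0\leq D'\leq1$ a.e. Using $x+\phi(F(x))$ as a test function for the subsolution $v$, we see that
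\begin{equation}
\phi'\notin(0,1)\ \text{ at every local maximum of }D-\phi,\quad\phi\in C^1. \label{gap}
\end{equation}
A chord of $D$ has its slope in $[0,1]$. If the slope is $0$ or $1$, then $D$ coincides with the chord. Otherwise, (\ref{gap}) prevents $D$ from rising above the chord. Hence $D$ is convex.

At a point of differentiability, a continuous function is touched from above by a $C^1$ function (Bardi, Capuzzo-Dolcetta (1997), Section II.1). Thus (\ref{gap}) gives $D'\in\{0,1\}$ a.e. Since $D'$ is non decreasing, the conclusion follows.
\end{pf}

The \emph{band strategy} of $v$ uses the retention $u_t=u_v(X_{t-})$. At time $0$ and after each claim, it applies the following rules until the next claim.

\begin{itemize}
\item At a point $z$ where $\Gamma v(z)=1$, pay dividends at the rate $c(u_v(z))z$. The reserve stays at $z$.
\item At a point $z\leq b_0$ of a component $(b_-,b_+)$, pay $z-b_-$ at once. If $b_->0$, continue with the first rule.
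\item At a point $z>b_0$ of a component, pay nothing. If the reserve reaches $b_+$, continue with the first rule.
\end{itemize}

In the last case, the path is the inverse of $z'\mapsto\int_z^{z'}ds/(c(u_v(s))s)$. Claims do not accumulate, so these rules define an admissible strategy.

Along this strategy, (\ref{path}) holds with equality for $j=1$ and with $v$ in place of $v_n$. Indeed, lump sums are paid over intervals where $v'=1$, continuous payments are made where $\Gamma v=1$, and the reserve rises only where $v'=\Gamma v$. Since $u_v(z)$ attains the supremum in $H(z,v,\Gamma v(z))=0$, \emph{equality holds in} (\ref{ver}) with $j=1$.

The \emph{barrier strategy} at $b>0$ uses the retention $u_W$, pays nothing below $b$ and pays out the premium at $b$. The same computation applies to it, with the function $W/W'(b)$ on $[0,b]$. Letting the time tend to infinity, we see that its expected discounted dividends are
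\begin{equation}
\frac{W(x)}{W'(b)},\qquad0\leq x\leq b. \label{barrier}
\end{equation}

\begin{thm}\label{value}
Assume (B1) and let $r>0$.

(i) If $\lambda_*=\infty$, then $V(x)=\infty$ for all $x>0$, and (\ref{HJB}) has no supersolution.

(ii) If $\lambda_*<\infty$, then $V=V_{\lambda_*}$. In particular, $V$ is a viscosity solution of (\ref{HJB}).

(iii) If $\lambda_*=0$, the band strategy of $V$ is optimal for every initial reserve.
\end{thm}

\begin{pf}
Assertion (i) follows from (\ref{barrier}) and Lemma \ref{super}.

Let $\lambda_*<\infty$ and $v=V_{\lambda_*}$. Proposition \ref{verif} gives $V\leq v$. Fix $b>x>0$, follow the band strategy of $v$, and put $\sigma_b=\inf\{t:X_t\geq b\}$. As there are no upward jumps, $X_{\sigma_b}=b$ on $\{\sigma_b<\infty\}$. The equality in (\ref{ver}) at $t\wedge\sigma_b$ gives, as $t\to\infty$,
\begin{equation}
v(x)=E\Big[\int_{[0,\sigma_b]}e^{-rs}dL_s\Big]+v(b)E[e^{-r\sigma_b}]. \label{rep}
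\end{equation}
Proposition \ref{verif}, applied to $W$ with $j=0$, gives
\begin{equation}
E[e^{-r\sigma_b}]\leq\frac{W(x)}{W(b)}. \label{hit}
\end{equation}
At time $\sigma_b$, switch to the barrier strategy at $b$. By Lemma \ref{super}, $v(b)\geq W(b)/W'(b)$. The strong Markov property of $\mu$ and (\ref{barrier})--(\ref{hit}) then yield
\begin{align*}
V(x)&\geq v(x)-E[e^{-r\sigma_b}]\Big(v(b)-\frac{W(b)}{W'(b)}\Big)\\
&\geq v(x)-W(x)\Big(\frac{v(b)}{W(b)}-\frac1{W'(b)}\Big).
\end{align*}
Let $b\to\infty$ along a sequence for which $1/W'(b)\to\lambda_*$. Since $\Lambda(v)=\lambda_*$, we obtain $V(x)\geq v(x)$. This proves (ii).

If $\lambda_*=0$, then (\ref{hit}) shows that the last term in (\ref{rep}) tends to $0$. Hence the band strategy itself yields $v(x)$.
\end{pf}

\begin{rem}
The value function is the same if only finite retention levels are allowed. Replace $u_v$ and $u_W$ by $u_v\wedge N$ and $u_W\wedge N$ in the strategies above. The compensated integrand in (\ref{path}) is a continuous function of $(X_s,u_s)$ on the compact set $[0,b]\times\mathbb U$, multiplied by $e^{-rs}$. For fixed $b$, the resulting loss therefore tends to $0$ as $N\to\infty$.
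\end{rem}

\section{The Comparison Theorem}

On a bounded interval, comparison holds for every positive discount rate.

\begin{lem}\label{bounded}
Let $U$ be a subsolution and $v$ a supersolution of (\ref{HJB}). If $U(b)\leq v(b)$ for some $b>0$, then $U\leq v$ on $[0,b]$.
\end{lem}

\begin{pf}
Fix $\varepsilon>0$ and put $w=(1+\varepsilon)v$, so that $w\geq v$. At a local minimum $x>0$ of $w-\varphi$, homogeneity gives $\varphi'(x)\geq1+\varepsilon$ and $H(x,w,\varphi'(x))\leq0$.

Suppose that $M=\max_{[0,b]}(U-w)>0$. Let $(x_n,x_n')$ maximize
\[
U(x)-w(x')-n(x-x')^2
\]
over $[0,b]^2$. By Lemma 3.1 of Crandall et al. (1992), $n(x_n-x_n')^2\to0$ and $U(x_n)-w(x_n')\to M$. Moreover, along a subsequence, $x_n$ and $x_n'$ tend to a maximum point $\hat x$ of $U-w$. Necessarily $0<\hat x<b$.

Put $q_n=2n(x_n-x_n')$. For large $n$, we have $q_n\geq1+\varepsilon$, and therefore
\[
H(x_n,U,q_n)\geq0\geq H(x_n',w,q_n).
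\]
Choose $u_n$ attaining the first supremum to within $1/n$. Subtraction gives
\begin{align*}
-\frac1n\leq{}&2\bar c\,n(x_n-x_n')^2-(r+\beta)\big(U(x_n)-w(x_n')\big)\\
&+\beta E\big[U(g(x_n,u_n,Y))-w(g(x_n',u_n,Y))\big].
\end{align*}
We may assume that $u_n\to\hat u$ in $\mathbb U$. The last integrand is bounded above, uniformly in $n$. By semi-continuity, its upper limit is at most $(U-w)(g(\hat x,\hat u,Y))\leq M$. Fatou's lemma gives $0\leq-(r+\beta)M+\beta M<0$, a contradiction. Hence $U\leq(1+\varepsilon)v$ on $[0,b]$, and we let $\varepsilon\to0$.
\end{pf}

An argument of Phragm\'en-Lindel\"of type, with $W$ as the barrier function, now gives our main result.

\begin{thm}\label{comparison}
Assume (B1) and let $r>0$.

(i) Let $U$ be a subsolution and $v$ a supersolution of (\ref{HJB}). Then $U\leq v$ on $\mathbb R_+$ if and only if
\[
\liminf_{x\to\infty}\frac{U(x)}{W(x)}\leq\Lambda(v).
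\]

(ii) The viscosity solutions of (\ref{HJB}) are exactly the functions $V_\lambda$, $\lambda_*\leq\lambda<\infty$. They are distinct and non decreasing in $\lambda$. If $\lambda_*<\infty$, the value function is the smallest supersolution.
\end{thm}

\begin{pf}
(i) The condition is clearly necessary. Assume that it holds, and let $\varepsilon>0$. If $v+\varepsilon W-\varphi$ has a local minimum at $x>0$, then $1\leq\varphi'(x)-\varepsilon W'(x)\leq\Gamma v(x)$. Hence
\[
1\leq\varphi'(x)\leq\Gamma v(x)+\varepsilon\Gamma W(x)\leq\Gamma(v+\varepsilon W)(x),
\]
and $v+\varepsilon W$ is a supersolution. There are arbitrarily large $b$ such that $U(b)\leq v(b)+\varepsilon W(b)$. By Lemma \ref{bounded}, $U\leq v+\varepsilon W$ everywhere. We let $\varepsilon\to0$.

(ii) If $v$ is a solution, then $\lambda=\Lambda(v)$ belongs to $[\lambda_*,\infty)$ by Lemma \ref{super}. Applying (i) in both directions gives $v=V_\lambda$. The other assertions follow from (i), Proposition \ref{perron} and Theorem \ref{value}.
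\end{pf}

Under (B2), these results can be read from the data. Recall the functions $m$ and $Z$ of (\ref{m}) and (\ref{Z}), and put
\[
I=\int_1^\infty(m(x)-r)^+\frac{dx}x .
\]

\begin{thm}\label{explicit}
Assume (B1) and (B2), and let $r>0$. Exactly one of the following three cases occurs.

\textbf{(a)} $r>m_\infty$. Then $Z(x)=x^{\theta_\infty+o(1)}$ at infinity, with $\theta_\infty>1$. For each $\kappa\in[0,\infty)$, there is exactly one viscosity solution such that $v/Z\to\kappa$ at infinity, and there are no other solutions. The value function corresponds to $\kappa=0$. A subsolution $U$ with $\liminf_{x\to\infty}U/Z\leq0$ lies below every supersolution. The band strategy of $V$ is optimal, and $V(x)-x$ is constant for $x\geq x_r=\inf\{z>0:m(z)\leq r\}$.

\textbf{(b)} $r=m_\infty$ and $I<\infty$. For each $\kappa\in[1,\infty)$, there is exactly one viscosity solution such that $v(x)/x\to\kappa$ at infinity, and there are no other solutions. The value function corresponds to $\kappa=1$.

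\textbf{(c)} $I=\infty$, which includes the case $r<m_\infty$. Then $V=\infty$ on $(0,\infty)$, and there is no supersolution.

In particular, $V$ is the unique viscosity solution of at most linear growth if and only if $r>m_\infty$.

Moreover, $V(x)\equiv x$ if $r\geq m_0$. If $r<m_0$ and $I<\infty$, then $\theta_0<1$ and $V/Z$ has a finite positive limit at $0$. In that case $V(x)=x^{\theta_0+o(1)}$ as $x\to0$, and $V$ is not Lipschitz at $0$.
\end{thm}

\begin{pf}
We have
\begin{equation}
W'(x)=\eta(x)\,\frac{W(x)}{Z(x)}\,\exp\Big(\int_1^x(\theta(s)-1)\frac{ds}s\Big). \label{Wprime}
\end{equation}
By Proposition \ref{WZ}, the first two factors have finite positive limits at $0$ and at infinity. By (\ref{slope}) with $z=1$, the numbers $m(x)-r$ and $1-\theta(x)$ have the same sign, and
\begin{equation}
\frac r{\bar\theta}\,|1-\theta(x)|\leq|m(x)-r|\leq\bar c\,|1-\theta(x)|. \label{mtheta}
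\end{equation}

Suppose that $r>m_\infty$. Then $\theta_\infty>1$, $W'\to\infty$ and $\lambda_*=0$. Theorems \ref{value} and \ref{comparison} give all of (a) except its last assertion. For the latter, put
\[
\tilde V(x)=V(x\wedge x_r)+(x-x_r)^+ .
\]
By Lemma \ref{super}, $\tilde V\leq V$, and $D(x)=\tilde V(x)-x$ is non negative and non decreasing. On $(0,x_r)$, we have $\Gamma\tilde V=\Gamma V$. For $x>x_r$,
\[
H(x,\tilde V,1)\leq x(m(x)-r)-rD(x)\leq0 .
\]
Thus $\tilde V\in\mathcal S$. Since $V$ is the smallest supersolution, $\tilde V=V$. In particular, $V$ has linear growth, whereas all the other solutions are superlinear.

Suppose that $r\leq m_\infty$. Then $\theta\leq1$ everywhere. By (\ref{Wprime}) and (\ref{mtheta}), $W'$ has a finite limit $\ell$ at infinity, and $\ell>0$ if and only if $I<\infty$. If $I=\infty$, then $\lambda_*=\infty$, which gives (c). If $I<\infty$, then $r=m_\infty$, $\lambda_*=1/\ell$ and $W(x)/x\to\ell$. Hence $V_\lambda(x)/x\to\lambda/\lambda_*$, which gives (b).

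If $r\geq m_0$, the identity function belongs to $\mathcal S$, so $V(x)=x$. Finally, let $r<m_0$ and $I<\infty$. By (\ref{mtheta}) and (\ref{Wprime}), $\theta_0<1$ and $W'(0+)=\infty$. Since $\lambda_*<\infty$, the number $K=\sup_{x>0}1/W'(x)$ is finite. Then $KW\in\mathcal S$, so $V\leq KW$. On the other hand, $V/W$ is non increasing and at least $1/W'$. Hence $V/W\to K$ at $0$, and Proposition \ref{WZ} completes the proof.
\end{pf}

Since $m_0\leq\bar c$, the theorem of Goreac (2008) falls within the part of case (a) where $V(x)=x$. Theorem \ref{explicit} also shows that the Lipschitz property obtained there holds on $\mathbb R_+$ only when immediate closure is optimal. In case (b), the proof of Theorem \ref{value} provides nearly optimal strategies, but we do not claim that an optimal one exists.

\section{Two examples}

We take $Y\equiv1$ and $f(n,y)=y\phi(n)$, where $\phi$ is convex and $\phi(n)=n$ for $n\leq1$. The remaining data are
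\[
\begin{tabular}{|c|c|c|c|c|c|}\hline
$k_1$ & $k_2$ & $\beta$ & $\zeta_0$ & $\underline u$ & $r$\\\hline
$0.2$ & $0.25$ & $4$ & $2$ & $0.2$ & $0.05$\\\hline
\end{tabular}
\]
It is enough to consider $u\in[0.2,1]$. We have $a=1/2$, $c(u)=2.5u-0.1$ and $\bar c=2.4$. Condition (\ref{A2}) would require $r>4.8$.

In the first example, $\phi(n)=n+9(n-1)^+$. Then $m_0=0.4$ and $m_\infty=-1.6$, so case (a) applies. For $x\leq2$,
\[
\Psi(x,1/2)=\max_{0.2\leq u\leq1}\big\{1.25u-4.05+4\sqrt{1-u/2}\big\}=0.05,
\]
the maximum being attained at $u=0.72$. Consider the function
\[
v(x)=\begin{cases}2\sqrt{2x},&0\leq x\leq2,\\ x+2,&x\geq2.\end{cases}
\]
It is $C^1$ on $(0,\infty)$, with $v'\geq1$, and $H(x,v,v'(x))=0$ on $(0,2]$. For $x\geq2$, $g(x,u,1)=((1-5u)x+9u)^+$ is non increasing in $x$. Since $\bar c<r+\beta$, it follows that $H(x,v,1)<0$ for $x>2$. Thus $v$ is a solution of linear growth, and $V=v$. The optimal band strategy is the barrier at $2$, with retention $0.72$.

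For large $x$, $R(x,u,1)$ vanishes when $u\geq0.3$ and is uniformly small when $u\leq0.3$. Hence $\theta(x)=\bar\theta=27/16$ for large $x$. The value function is the only solution which is $o(x^{27/16})$. Each of the other solutions is asymptotic to a positive multiple of $x^{27/16}$.

In the second example, we fix $s>0$ and define $\phi$ by $\phi(0)=0$ and
\[
\phi'(n)=1+\frac7{40}\Big(1-\frac1{(1+\log^+n)^s}\Big).
\]
The supremum in (\ref{m}) is attained at $u=1$, and $m(x)=2.4-2\phi(n)/n$ with $n=x/2$. Therefore $m_\infty=r$ and
\[
m(x)-r\sim\frac7{20}(\log x)^{-s}\qquad\text{as }x\to\infty .
\]
For $s>1$, case (b) applies: the value function is finite, and (\ref{HJB}) has a continuum of solutions of linear growth. For $s\leq1$, case (c) applies: the value function is infinite, and (\ref{HJB}) has no solution. Both outcomes of the integral test thus occur at the critical rate, with claims that are convex and Lipschitz in the number of contracts.

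\end{document}
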